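# Agreement in Causal Abstraction Networks: A Sharp Linear Bound and a Topological Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal abstraction network (CAN), agents reconcile their probability distributions by repeatedly pushing them along edges and mixing them. D'Acunto, Di Lorenzo and Barbarossa introduced this diffusion and studied its convergence without a rate. We determine how the worst-case cost of agreement depends on the number $d$ of causal variables per agent. We assume consistent CANs, fixed positive diffusion weights and initial second moments at most one. Disagreement is the largest squared Wasserstein distance across an edge.

On every fixed network, at most $O(d/\varepsilon^2)$ rounds have disagreement above $\varepsilon$. The dependence on $d$ is optimal. On a network of five agents, every protocol built from pushforwards and mixtures can be forced to spend $\Omega(d)$ rounds above an absolute constant, even when all moments up to degree $\Omega(d)$ agree from the start.

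We then characterize the networks on which $d$ can be removed. Total disagreement is uniformly bounded if and only if the abstraction poset has finite fundamental group. Disagreement vanishes uniformly under the diffusion if and only if the random walk on the universal cover is Liouville. It vanishes uniformly under some protocol if and only if the fundamental group is amenable. All three properties are undecidable.

## 1 Introduction

Agents who observe one system at different resolutions build different causal models of it. The *causal abstraction network* of D'Acunto et al. (2025a) describes how they can communicate. Each agent holds a probability distribution, its *causal knowledge* (CK). Each edge carries a linear abstraction from the finer agent to the coarser one, and an embedding in the opposite direction. In one round of *diffusion*, every agent mixes its CK with the translated CK of its neighbors. The goal is a *global section*, a state in which all neighbors agree.

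That work gives a qualitative convergence theorem, argued through means and covariances (Sec. 6.6). It is natural to ask how many rounds approximate agreement takes. When agents hold vectors, the answer is independent of their dimension. One might expect the same for CK, since the update is linear in the distributions.

This expectation fails. A distribution that travels around a loop of the network can return with its variables permuted. Averaging vectors cancels such differences, whereas mixing distributions retains every permuted copy. We show that five agents can keep producing distinguishable copies for a number of rounds proportional to $d$, and that no fixed network can do worse.

**Roadmap.** Sec. 2 reviews related works and Sec. 3 lists the contributions. Sec. 4 fixes the setting. Sec. 5 gives matching bounds in $d$, and Sec. 6 classifies the dimension-free networks. Secs. 7 and 8 discuss limitations and open questions. Proofs are in App. A.

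## 2 Related Works

The closest work is D'Acunto et al. (2025a), from which we take the network, the diffusion and the smoothness functional. Our proofs do not use its theorems. The companion paper (D'Acunto et al., 2026) concerns learning the network. We know of no earlier bound on the number of rounds this diffusion needs at the level of distributions.

Vector-valued sheaf diffusion is treated by Hansen and Ghrist (2019). Ribeiro et al. (2026) diffuse the parameters of single Gaussians and relate global sections to transport around cycles. Wu et al. (2026) study a Wasserstein gradient flow on a sheaf, and Bishop and Doucet (2014) study consensus by Wasserstein barycenters. None of these dynamics forms mixtures. Our class of protocols is modeled on the span-based class used for lower bounds in decentralized optimization (Scaman et al., 2017).

Our upper bound adapts the entropy method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015) to projections and Wasserstein distance. It also uses the comparison between Wasserstein and Zolotarev distances of Bołbotowski and Bouchitté (2025), of which we prove the form needed.

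Our lower bound draws on lamplighter isoperimetry (Erschler, 2003), rank counting in group algebras (Alon et al., 2001; Meshulam and Wigderson, 2004), and random group-invariant codes (Bazzi and Mitter, 2006). The classification uses two classical criteria: the zero–two law (Derriennic, 1976) and Reiter's condition for amenability.

## 3 Contributions

In the setting of Sec. 4, we make three contributions.

*(i) An upper bound.* On a fixed network, the squares of the disagreements sum to $O(d)$ over time, uniformly over the abstraction maps (Thm. 1).

*(ii) Matching examples.* The factor $d$ is necessary with five agents. Neither memory nor any schedule of hyper-parameters removes it, and moments of low degree cannot detect the obstruction (Thm. 2). The square cannot be replaced by a smaller power (Prop. 3).

*(iii) A classification.* Three dimension-free guarantees correspond exactly to finiteness, the Liouville property and amenability (Thm. 4). None of them can be decided from the poset by an algorithm (Cor. 5).

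## 4 Background

We write $T\mu$ for the pushforward of $\mu$ by a linear map $T$. The quadratic Wasserstein distance is $W_2$, and $\mathrm{TV}\in[0,1]$ is total variation distance.

**Causal abstraction networks.** Let $P$ be a poset of $N\ge2$ agents, where $i\le j$ means that $j$ is coarser than $i$. The edge set $\mathcal E$ consists of the pairs $(i,j)$ with $j$ covering $i$. We assume that the resulting undirected graph is connected. A *CAN on $P$* consists of matrices $V_{ij}\in\mathbb R^{d_i\times d_j}$, for $i\le j$, with exactly one nonzero entry in each row and with

$$V_{ij}^\top V_{ij}=I,\qquad V_{ii}=I,\qquad V_{ij}V_{jk}=V_{ik}.$$

Thus all our CANs are constructive and consistent in the sense of D'Acunto et al. (2025a). The *dimension* of a CAN is $d=\max_i d_i$. Our upper bounds do not use the condition on rows.

**Diffusion.** A *cochain* $\chi$ assigns to each agent a probability measure $\chi_i$ on $\mathbb R^{d_i}$. It is *normalized* if $\int|x|^2\,d\chi_i\le1$ for all $i$. For $i\le j$, put $T_{ij}=V_{ij}$ and $T_{ji}=V_{ij}^\top$. The diffusion is

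$$\chi_i(t+1)=\sum_jp_{ij}\,T_{ij}\chi_j(t).\tag{1}$$

Here $p$ is row-stochastic, with $p_{ij}>0$ exactly when $i$ and $j$ are equal or adjacent. This covers the original dynamics whenever its hyper-parameters lie in the interior of their ranges. Normalization is preserved, since each $T_{ij}$ is a contraction. Let $\pi$ be the stationary law of $p$, and let $\kappa$ be the least positive value of $\pi_ip_{ij}$.

**Protocols.** A *walk* of length $s$ is a sequence $\gamma=(i_0,\dots,i_s)$ whose consecutive terms are equal or adjacent. Put $T_\gamma=T_{i_0i_1}\cdots T_{i_{s-1}i_s}$ and $p(\gamma)=p_{i_0i_1}\cdots p_{i_{s-1}i_s}$. Then

$$\chi_i(t+s)=\sum_{\gamma=(i,i_1,\dots,i_s)}p(\gamma)\,T_\gamma\chi_{i_s}(t).\tag{2}$$

A cochain $\psi$ is *$t$-reachable* if every $\psi_i$ is a convex combination of measures $T_\gamma\chi_j(0)$, where $\gamma$ goes from $i$ to some $j$ in at most $t$ steps. A *protocol* is any rule that outputs a $t$-reachable cochain at time $t$. Agents may therefore mix anything they have ever held or received, with weights chosen by a controller who knows the whole instance.

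**Disagreement.** Define

$$R(\chi)=\max_{(i,j)\in\mathcal E}W_2^2(\chi_i,V_{ij}\chi_j),\qquad S(\chi)=\max_{(i,j)\in\mathcal E}W_2^2(V_{ij}^\top\chi_i,\chi_j).$$

The *disagreement* $R$ vanishes exactly on global sections. Up to a factor $|\mathcal E|$, $S$ is the smoothness functional of D'Acunto et al. (2025a, Sec. 6.8) with discrepancy $W_2^2$. Pushing forward by $V_{ij}^\top$ shows that $S\le R$. We prove upper bounds for $R$ and lower bounds for $S$.

**Remark.** The distance to the set of global sections admits no rate that is uniform over the maps, even for $d=2$. Embed two one-dimensional agents in a planar agent along lines at a small angle $\theta$. The only global section is concentrated at zero, yet a unit vector on either line keeps norm at least $\cos^t\theta$ after $t$ steps. This is why we measure agreement across edges.

## 5 The Cost of Agreement

### 5.1 A linear upper bound

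For comparison, run (1) on vectors with $|x_i(0)|\le1$. The variance identity gives

$$\sum_{i,j}\pi_ip_{ij}|T_{ij}x_j(t)-x_i(t+1)|^2\le\sum_i\pi_i\big(|x_i(t)|^2-|x_i(t+1)|^2\big).$$

Hence $\sum_t\max_{\mathcal E}|x_i(t)-V_{ij}x_j(t)|^2\le2/\kappa$ in every dimension. For distributions we obtain the following.

**Theorem 1.** *For every CAN of dimension $d$ and every normalized $\chi(0)$, the diffusion satisfies*

$$\sum_{t\ge0}R(\chi(t))^2\le\frac{(144N)^2}{\kappa}\,d.$$

*Proof.* See App. A.1. ∎

For fixed $P$ and $p$, at most $O(d/\varepsilon^2)$ rounds therefore have $R>\varepsilon$. Since $W_2^2$ is jointly convex, the running average $\frac1t\sum_{s<t}\chi(s)$ has disagreement $O(\sqrt{d/t})$ at every time $t\ge1$.

Compared with the vector bound, Thm. 1 has an extra factor $d$ and an extra square. Both are necessary.

### 5.2 Matching examples

**Example 1.** Let $P_r$ have two coarse agents $A,B$ and fine agents $0,\dots,r$, each below both $A$ and $B$. Given $L\times L$ permutation matrices $g_0=I,g_1,\dots,g_r$, set

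$$V_{sA}=D,\qquad V_{sB}=Dg_s,\qquad D=\tfrac1{\sqrt2}\begin{pmatrix}I_L\\ I_L\end{pmatrix}.$$

This is a CAN of dimension $2L$ in which every abstraction merges pairs of variables with equal weights. Constant vectors give a nonzero element of the kernel of its connection Laplacian, as the original convergence theorem requires.

For any cochain $\psi$, both $\psi_A$ and $g_s\psi_B$ lie within $W_2$-distance $\sqrt{S(\psi)}$ of $D^\top\psi_s$. Using this for $s$ and for $0$ gives

$$W_2(g_s\psi_B,\psi_B)\le4\sqrt{S(\psi)}.\tag{3}$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all large $d$, some CAN of dimension at most $d$ on the five-agent poset $P_2$ has the following property. For each integer $0\le k\le cd$, there is a normalized cochain $\chi(0)$ of finite Gaussian mixtures such that:*

1. *every $t$-reachable cochain $\psi$ with $t\le cd$ has $S(\psi)\ge c$;*
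2. *every reachable cochain has the same moments of degree at most $k$ as one fixed global section.*

*For $k=0$, each agent starts from a single Gaussian. The Gaussian components at the fine agents have singular covariances.*

*Proof.* See App. A.2. ∎

Together, Thms. 1 and 2 show that, for every sufficiently small fixed $\varepsilon$, the best protocol on $P_2$ needs $\Theta(d)$ rounds in the worst case to reach $R\le\varepsilon$. The averaged diffusion attains this order.

**Proposition 3.** *Consider the four-agent poset $P_1$ with all positive weights equal to $1/3$, and let $0<\alpha<2$. The supremum of $\sum_tS(\chi(t))^\alpha$, over CANs of dimension at most $d$ and normalized initial cochains, is not bounded by any polynomial in $d$.*

*Proof.* See App. A.3. ∎

## 6 Dimension-free Networks

Call two walks *homotopic* if they are related by finitely many of the following moves and their inverses:

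- (H1) replace a weakly monotone subwalk by another one with the same endpoints;
- (H2) replace a subwalk $(i,j,i)$ by $(i)$.

Let $\mathcal W_i$ be the set of homotopy classes of walks starting at $i$, and fix an agent $o$. The classes of closed walks at $o$ form the *fundamental group* $\Gamma$ of $P$. It is isomorphic to the fundamental group of the order complex of $P$ (Barmak, 2011, Ch. 2).

The set $\mathcal W_o$ is the *universal cover*. The *lifted chain* $\tilde p$ moves from a class ending at $j$ by appending the step $(j,k)$ with probability $p_{jk}$. It is *Liouville* if every bounded function $f$ with $\tilde pf=f$ is constant.

**Theorem 4.** *Fix $P$ and $p$. Let $\sup$ range over all CANs on $P$, of all dimensions, and all normalized initial cochains. Then:*

*(a) $\sup\sum_tR(\chi(t))<\infty$ if and only if $\Gamma$ is finite;*

*(b) $\sup R(\chi(t))\to0$ as $t\to\infty$ if and only if $\tilde p$ is Liouville;*

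*(c) $\sup\,\inf\{R(\psi):\psi\text{ is }t\text{-reachable}\}\to0$ as $t\to\infty$ if and only if $\Gamma$ is amenable.*

*The same equivalences hold with $S$ in place of $R$. If the condition in (b) or (c) fails, there is $c=c(P,p)>0$ such that, for large $d$, CANs of dimension at most $d$ keep the corresponding quantity at least $c$ for all $t\le c\log d$.*

*Proof.* See App. A.4. ∎

**Example 2.** The group $\Gamma$ is trivial if the graph is a tree, or if $P$ has a greatest or least element. Part (a) therefore gives a dimension-free guarantee for the chain, star, tree and trading networks of D'Acunto et al. (2025a).

With at most four agents, the only other case is $P_1$, where $\Gamma=\mathbb Z$. Its cover is a line with periodic weights. The increments of a harmonic function have one sign and are multiplied by a constant over each period, so a nonconstant harmonic function is unbounded. Thus $P_1$ has guarantee (b) but not (a), and five is the least number of agents for which Thm. 2 can hold.

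**Corollary 5.** *Let each row of $p$ be uniform on its support. For each of the three guarantees in Thm. 4, no algorithm decides from $P$ whether it holds.*

*Proof.* See App. A.5. ∎

## 7 Discussion

Consistency constrains chains of abstractions. It leaves free the loops that alternate between abstraction and embedding and cannot be contracted. Thm. 4 shows that these loops govern whether agreement depends on dimension. Thm. 2 also limits what monitoring can establish: means and covariances may agree exactly at every round while the distributions remain far apart for $\Omega(d)$ rounds.

The results have several limitations. They are worst-case statements, and the constants are not optimized. The lower bounds apply to protocols built from pushforwards and mixtures. They use prescribed maps and initial cochains that are not already smooth. Finally, Thm. 1 counts the rounds of large disagreement but does not locate the last one.

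## 8 Conclusions and future works

On a fixed consistent network with normalized initial knowledge, reaching a fixed level of agreement costs at most linearly many rounds in the number of causal variables. Five agents can force this cost. The posets on which a protocol can avoid all dependence on dimension are exactly those with amenable fundamental group.

Two questions remain. For a nonamenable group, our bounds place the optimal number of rounds between orders $\log d$ and $d$, and we do not know which sublinear orders occur. We also do not know whether the last round of large disagreement of the unaveraged diffusion is $O(d)$.

## Appendix A. Proofs

Throughout, let $E(t)=\sum_i\pi_i\int|x|^2\,d\chi_i(t)\in[0,1]$. By (2) and stationarity of $\pi$,

$$E(t)-E(t+s)=\sum_{\gamma=(i_0,\dots,i_s)}\pi_{i_0}p(\gamma)\int\big(|x|^2-|T_\gamma x|^2\big)\,d\chi_{i_s}(t).\tag{4}$$

Every term is nonnegative. On a Euclidean space, $\varphi_r$ denotes the centered isotropic Gaussian with total second moment $r^2$.

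### A.1 Proof of Theorem 1

**Lemma 6.** *For probability measures $\mu,\nu$ on the unit ball of $\mathbb R^d$,*

$$W_2^2(\mu,\nu)\le36\sum_{k\ge0}4^{-k}\,\mathrm{KL}(\mu*\varphi_{2^{-k}}\,\|\,\nu*\varphi_{2^{-k}})^{1/2}.$$

*Proof.* An optimal coupling is concentrated on pairs $(x,y)$ with $y\in\partial v(x)$, for some closed convex function $v$ (Villani, 2003, Thm. 2.12). Let $e(z)=\min_w\{v(w)+|z-w|^2/2\}$ be its Moreau envelope. Both $e$ and $|z|^2/2-e$ are convex, and $\nabla e(x+y)=y$ for these pairs.

Put $u(z)=|z|^2/2-e(2z)/2$, shifted so that $u(0)=0$. Both functions $|z|^2/2\pm u$ are convex, so $\nabla u$ is 1-Lipschitz. Moreover $\nabla u(\frac{x+y}2)=\frac{x-y}2$. Expanding at the midpoint gives $u(x)-u(y)\ge|x-y|^2/4$, and hence

$$W_2^2(\mu,\nu)\le4\int u\,d(\mu-\nu).$$

The gradient formula also gives $|\nabla u(0)|\le2$, so $|u(z)|\le2|z|+|z|^2/2$.

Since $\|u-u*\varphi_r\|_\infty\le r^2/2$, we have the uniformly convergent telescoping sum

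$$u=\sum_{k\ge0}w_k*\varphi_{2^{-k}},\qquad w_0=u,\qquad w_k=u-u*\varphi_{\sqrt3\,2^{-k}}\quad(k\ge1).$$

For $k\ge1$, $\|w_k\|_\infty\le\frac32 4^{-k}$.

Let $f,g$ be the densities of $\mu*\varphi_{2^{-k}}$ and $\nu*\varphi_{2^{-k}}$. Cauchy–Schwarz and $\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\|g)$ give

$$\Big|\int w_k(f-g)\Big|\le\Big(2\int w_k^2(f+g)\Big)^{1/2}\mathrm{KL}(f\|g)^{1/2}.$$

For $k\ge1$, the first factor is at most $3\cdot4^{-k}$. For $k=0$, both densities have second moment at most $2$ and fourth moment at most $10$. The factor is then at most $2(2\sqrt2+\sqrt{10}/2)<9$. Summing over $k$ proves the lemma. ∎

We first prove the theorem when every $\chi_i(0)$ is supported in the unit ball.

**A common space.** View each $\mathbb R^{d_i}$ as a coordinate subspace of $\mathbb R^d$, with projection $\Pi_i$. For $(i,j)\in\mathcal E$, extend $V_{ij}$ to an orthogonal matrix $U_{ij}$. Put $U_{ji}=U_{ij}^\top$ and $U_{ii}=I$. Then $T_{ij}=\Pi_iU_{ij}$ on $\mathbb R^{d_j}$ for all equal or adjacent $i,j$. Therefore

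$$\chi_i(t+1)=\Pi_i\xi_i(t),\qquad\text{where }\ \xi_i(t)=\sum_jp_{ij}U_{ij}\chi_j(t).$$

**Entropy.** Fix $r>0$ and put $\theta=d/(2r^2)$. Let $F(\mu)=h(\mu*\varphi_r)-h(\varphi_r)$, where $h$ is differential entropy. This functional is orthogonally invariant and satisfies

$$0\le F(\mu)\le\theta\int|x|^2d\mu,\qquad F(\mu)\le F(\Pi_i\mu)+\theta\int|x-\Pi_ix|^2d\mu.\tag{5}$$

The first upper bound follows from the maximum entropy property of Gaussians and $\log(1+a)\le a$. For the second, use subadditivity of entropy over the two coordinate blocks, and apply the same estimate to the discarded block.

Define

$$\Phi(t)=\sum_i\pi_iF(\chi_i(t)),\qquad K_{ij}(t)=\mathrm{KL}\big((U_{ij}\chi_j(t))*\varphi_r\,\|\,\xi_i(t)*\varphi_r\big).$$

The formula for the entropy of a mixture, stationarity of $\pi$, and (5) give

$$\Phi(t)+\sum_{i,j}\pi_ip_{ij}K_{ij}(t)=\sum_i\pi_iF(\xi_i(t))\le\Phi(t+1)+\theta\big(E(t)-E(t+1)\big).$$

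Sum over $t<T$, and use $\Phi(0)\ge0$ and $\Phi(T)\le\theta E(T)$. Letting $T\to\infty$,

$$\sum_{t,i,j}\pi_ip_{ij}K_{ij}(t)\le\frac d{2r^2}.$$

**Summing the scales.** Lemma 6 and Minkowski's inequality now yield

$$\Big(\sum_{t,i,j}\pi_ip_{ij}W_2^4\big(U_{ij}\chi_j(t),\xi_i(t)\big)\Big)^{1/2}\le36\sum_{k\ge0}4^{-k}2^k\sqrt{d/2}=72\sqrt{d/2}.$$

For each edge, $W_2^4(\chi_i,V_{ij}\chi_j)\le8W_2^4(U_{ii}\chi_i,\xi_i)+8W_2^4(U_{ij}\chi_j,\xi_i)$. Hence

$$\Big(\sum_tR(\chi(t))^2\Big)^{1/2}\le144\sqrt{d/\kappa}.$$

**General initial data.** Draw $X_i\sim\chi_i(0)$ independently, and let $\chi^X(t)$ be the diffusion started from the point masses $\delta_{X_i}$. By linearity, $\chi(t)=\mathbb E\chi^X(t)$. Joint convexity of $W_2^2$ then gives $R(\chi(t))\le\mathbb ER(\chi^X(t))$. By scaling and Minkowski's inequality,

$$\Big(\sum_tR(\chi(t))^2\Big)^{1/2}\le144\sqrt{d/\kappa}\;\mathbb E\max_i|X_i|^2\le144N\sqrt{d/\kappa}.\qquad∎$$

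### A.2 Proof of Theorem 2

We construct a finite group in which no measure on short words is almost invariant. We then represent it by permutations of few coordinates, and choose a distribution whose translates are far apart.

Let $q\equiv2\pmod5$ be a large prime, $H=\mathrm{SL}_2(\mathbb F_q)$, and $n=|H|=q^3-q$. Note that $5\nmid n$. Put

$$a=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad b=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

By Selberg's theorem, the Cayley graphs of these groups with generators $a,b$ have edge expansion bounded below by an absolute positive constant (Lubotzky, 1994, Sec. 4.4). Applying expansion to level sets gives an absolute $C_1$ such that every $w:H\to\mathbb R$, with mean $\bar w$, satisfies

$$\sum_h|w(h)-\bar w|\le C_1\sum_{s\in\{a,b\}}\sum_h|w(sh)-w(h)|.\tag{6}$$

Let $\mathbb A=\mathbb F_5[H]$ be the group algebra. For $f\in\mathbb A$, write $f(h)$ for the coefficient of $h$, and $\mathrm{wt}(f)$ for the number of nonzero coefficients. Let $K=\mathbb A\rtimes H$, with product $(f,h)(f',h')=(f+hf',hh')$. Define

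$$f_0=1+a+a^2+a^3\in\mathbb A,\qquad g_1=(f_0,a),\qquad g_2=(0,b).$$

Since $af_0=f_0$ and $a^4=1$, we have $g_1^5=(0,a)$ and $g_1^{-4}=(f_0,1)$.

**Lemma 7.** *Let $\mu$ be a probability measure on $K$ supported on words of length at most $n/16$ in $g_1^{\pm1},g_2^{\pm1}$. Then*

$$\delta:=\max_{s=1,2}\mathrm{TV}(g_s\mu,\mu)\ge\delta_0:=\frac1{8+24C_1}.$$

*Proof.* Every $(f,h)$ in the support has $\mathrm{wt}(f)\le n/4$. Use the coordinates $(f',h)$ with $f'=h^{-1}f$. Left multiplication by $(0,s)$ fixes $f'$ and sends $h$ to $sh$.

Obtain $\bar\mu$ from $\mu$ by keeping $f'$ and resampling $h$ uniformly. Applying (6) for each $f'$ gives $\mathrm{TV}(\mu,\bar\mu)\le C_1(5\delta+\delta)$.

Let $Z=\{(f,h):f(1)=0\}$. Since $f(1)=f'(h^{-1})$, we have $\bar\mu(Z)\ge3/4$. Left multiplication by $g_1^{-4}$ adds one to $f(1)$, so it maps $Z$ to a disjoint set. Consequently

$$4\delta\ge\mathrm{TV}(g_1^{-4}\mu,\mu)\ge2\mu(Z)-1\ge\tfrac12-12C_1\delta.\qquad∎$$

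**Lemma 8.** *For large $q$, the group $K$ acts on a set of $L=150n$ points so that every nonidentity element moves at least $L/2$ points.*

*Proof.* We first show that independent uniform $r_1,\dots,r_{30}\in\mathbb A$ satisfy, with positive probability,

$$\sum_{s=1}^{30}\mathrm{wt}(fr_s)\ge15n\qquad\text{for all }f\ne0.\tag{7}$$

*A fixed $f$.* Each $fr_s$ is uniform in the right ideal $f\mathbb A$. Let $\ell$ be its dimension. Choose $I\subset H$ of size $\ell$ such that restriction to the coordinates in $I$ is a bijection $f\mathbb A\to\mathbb F_5^I$. Each translate $Ih$ has the same property, and these $n$ translates cover every coordinate $\ell$ times. For uniform $w\in f\mathbb A$, convexity gives

$$\mathbb E\,4^{-\ell\,\mathrm{wt}(w)/n}\le\frac1n\sum_h\mathbb E\,4^{-\mathrm{wt}(w|_{Ih})}=(2/5)^\ell.$$

By Markov's inequality, (7) fails for this $f$ with probability at most $4^{15\ell}(2/5)^{30\ell}=(4/5)^{30\ell}$.

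*Counting modules.* Every nontrivial simple $\mathbb A$-module has dimension at least $(q-1)/2$. Indeed, the conjugates of $b$ generate $H$, so $b$ acts nontrivially. It therefore has an eigenvalue of order $q$ over $\overline{\mathbb F}_5$. As $b$ is conjugate to $b^{z^2}$ for every $z\in\mathbb F_q^*$, it has at least $(q-1)/2$ distinct eigenvalues.

There are at most $n$ simple modules, and by Maschke's theorem every module is a direct sum of simple ones. For large $q$, the number $M_\ell$ of isomorphism classes of dimension $\ell$ thus satisfies

$$M_\ell2^{-\ell}\le\prod_{J\text{ simple}}(1-2^{-\dim J})^{-1}\le2\,(1-2^{-(q-1)/2})^{-n}\le4.$$

*The union bound.* We have $f(h)=\lambda(fh^{-1})$, where $\lambda$ reads the coefficient of $1$. So $f$ is determined by the isomorphism class of the module $f\mathbb A$ together with one vector and one linear functional on it. At most $25^\ell M_\ell\le4\cdot50^\ell$ elements $f$ therefore have $\dim f\mathbb A=\ell$. The probability that (7) fails is at most

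$$4\sum_{\ell\ge1}\big(50\,(4/5)^{30}\big)^\ell<0.3.$$

Fix $r_1,\dots,r_{30}$ satisfying (7). The formula

$$(f,h)\cdot(u,s,z)=\big(hu,\ s,\ z+(fr_s)(hu)\big)$$

defines an action of $K$ on $H\times\{1,\dots,30\}\times\mathbb F_5$. If $h\ne1$, every point moves. If $h=1$ and $f\neq0$, at least $75n$ points move by (7). ∎

From now on, view $K$ as a group of permutation matrices on $\mathbb R^L$. Let $\upsilon$ be the uniform measure on the cube $\{\pm1/(2\sqrt L)\}^L$.

**Lemma 9.** *For $0\le k\le n/10$, there is a probability measure $\nu_0$ on this cube such that:*

1. *each $g\nu_0$, $g\in K$, has the same moments as $\upsilon$ up to degree $k$;*
2. *for $g\ne g'$, the supports of $g\nu_0$ and $g'\nu_0$ are at distance at least $1/4$.*

*For $k=0$, $\nu_0$ is a point mass.*

*Proof.* By Carathéodory's theorem, there is a random $Y\in\{\pm1\}^L$ whose nonconstant multilinear moments of degree at most $k$ vanish, and whose support has size at most

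$$\sum_{j\le k}\binom Lj\le(1500e)^{n/10}\le e^n.$$

For $k=0$ the support is one point. For $x\in\{\pm1\}^L$, let $\nu_0$ be the law of $(x\odot Y)/(2\sqrt L)$, where $\odot$ is the entrywise product. The first property holds for every $x$.

Choose $x$ uniformly. Fix $g\ne1$ and $y,y'$ in the support of $Y$. Discard one coordinate from each nontrivial cycle of $g$. At least $L/4$ moved coordinates $\omega$ remain, and for these the products $x_\omega x_{g^{-1}\omega}$ are independent uniform signs. By Hoeffding's inequality, $g(x\odot y)$ and $x\odot y'$ differ in fewer than $L/16$ coordinates with probability at most $e^{-L/32}$.

The union bound over $g,y,y'$ is at most $n5^ne^{2n}e^{-150n/32}<1$. So some $x$ avoids all these events. Each differing coordinate contributes $1/L$ to the squared distance, which proves the second property. ∎

**Completing the proof.** Use Example 1 with $g_1,g_2$. Its dimension is $300n$. Put $\sigma=\sqrt{\delta_0}/16$ and $\nu=\nu_0*\varphi_\sigma$. Start the coarse agents at $\nu$ and the fine agents at $D\nu$. This cochain is normalized.

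Since $D^\top D=I$, every $t$-reachable distribution at a coarse agent has the form $\sum_g\mu(g)\,g\nu$, with $\mu$ supported on words of length at most $t$. At a fine agent, it is the image of such a mixture under $D$.

The measure $\upsilon*\varphi_\sigma$ is invariant under permutations. Together with its image under $D$, it therefore defines a global section. Lemma 9(1) now gives the claim about moments.

Let $\psi$ be $t$-reachable with $t\le n/16$, and write $\psi_B=\sum_g\mu(g)\,g\nu$. By Lemma 7, $\mathrm{TV}(g_s\mu,\mu)\ge\delta_0$ for some $s$. By Lemma 9(2), any coupling of $\sum_g\mu(g)\,g\nu_0$ with its image under $g_s$ moves mass at least $\delta_0$ by distance at least $1/4$. Convolution with $\varphi_\sigma$ moves each measure by at most $\sigma$ in $W_2$. By (3),

$$4\sqrt{S(\psi)}\ge W_2(g_s\psi_B,\psi_B)\ge\frac{\sqrt{\delta_0}}4-2\sigma=\frac{\sqrt{\delta_0}}8.$$

Finally, take the largest admissible $q$ with $300n\le d$. The prime number theorem in arithmetic progressions gives $n\ge d/400$ for large $d$. The theorem follows with $c=\min\{1/6400,\ \delta_0/1024\}$. ∎

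### A.3 Proof of Proposition 3

Fix $k$ and put $m=\lfloor d/(4k)\rfloor$. For large $d$, choose $k$ distinct primes in $[m,2m]$, with product $M\ge m^k$. In Example 1, let $g_1$ consist of one cycle of each of these lengths. The dimension is at most $d$.

Let $x$ have one entry $k^{-1/2}$ in each cycle and zeros elsewhere. The $M$ vectors $g_1^zx$ have pairwise squared distances at least $2/k$. Start the coarse agents at $\delta_x$ and the fine agents at $\delta_{Dx}$.

By (2), $\chi_B(t)$ is the law of $g_1^{Z_t}x$, where $Z_t$ is the signed number of crossings of the edge $(1,B)$ by a lazy walk on the four-cycle. We have $|Z_t|\le t$ and $|Z_t|\le|Y_t|/4+1$, where $Y_t$ is a centered walk on $\mathbb Z$ with variance at most $t$.

For $t\ge1$, Chebyshev's inequality puts mass at least $3/4$ on at most $4\sqrt t$ values of $Z_t$. Hence

$$\mathrm{TV}(Z_t,Z_t+1)\ge\max_z\Pr(Z_t=z)\ge\frac3{16\sqrt t}.$$

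If $2t+2\le M$, the exponents involved are distinct modulo $M$. Then (3) gives $S(\chi(t))\ge3/(128k\sqrt t)$. Summing over these $t$,

$$\sum_tS(\chi(t))^\alpha\ge c_{k,\alpha}\,d^{\,k(1-\alpha/2)}$$

for some $c_{k,\alpha}>0$. Since $k$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 4

**Notation.** For equal or adjacent $i,j$, prefixing the step $(i,j)$ defines a bijection $\iota_{ij}:\mathcal W_j\to\mathcal W_i$, with inverse $\iota_{ji}$. By (H1), this extends to all $i\le j$, with $\iota_{ij}\iota_{jk}=\iota_{ik}$ for $i\le j\le k$.

A *plan* $\omega$ assigns to each $i$ a finitely supported law $\omega_i$ on walks from $i$. Let $m_i$ be the induced law on $\mathcal W_i$, and put

$$(\omega\chi)_i=\sum_\gamma\omega_i(\gamma)\,T_\gamma\chi_{\mathrm{end}(\gamma)},\qquad\Delta(\omega)=\max_{(i,j)\in\mathcal E}\mathrm{TV}(m_i,\iota_{ij}m_j).$$

The $t$-reachable cochains are the $\omega\chi(0)$ with $\omega$ supported on walks of length at most $t$.

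Let $\tau(t)$ be the value of $\Delta$ for the $t$-step random walk with kernel $p$. Equivalently, $\tau(t)$ is the maximum of $\mathrm{TV}(\tilde p^t(u,\cdot),\tilde p^t(v,\cdot))$ over adjacent $u,v$ in the cover. Each of these distances is nonincreasing in $t$.

We show that $\Delta$ controls the worst-case disagreement from both sides.

**Lemma 10.** *For every $T$, there are a CAN on $P$ of dimension at most $N^{T+N+2}$ and a normalized $\chi(0)$ such that $S(\omega\chi(0))=2\Delta(\omega)$ for all plans supported on walks of length at most $T$.*

*Proof.* Let $B_j\subset\mathcal W_j$ consist of the classes of walks of length at most $T+1$. Define

$$U_i=\Big(\bigcup_{j\ge i}\iota_{ij}B_j\Big)\sqcup\{j\in P:j\ge i\}.$$

Extend $\iota_{ij}$ to the second part by inclusion; this part only serves to make $d_i>d_j$ when $i<j$. For $i\le j$, we obtain injections $\iota_{ij}:U_j\to U_i$ that respect composition.

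The variables of agent $i$ are $U_i\sqcup\{*\}$. The classes in $U_i$ have representatives of length at most $T+N+1$, which gives the dimension bound.

For $i\le j$, define a surjection $f_{ji}$ from the variables of $i$ to those of $j$. It sends $\iota_{ij}v$ to $v$ for $v\in U_j$, and everything else to $*$. Then $f_{kj}f_{ji}=f_{ki}$.

Fix $M>\max_i|U_i|$. Assign masses $w_i(u)=1$ for $u\in U_i$ and $w_i(*)=M-|U_i|$. Each $f_{ji}$ pushes $w_i$ to $w_j$. The matrices

$$V_{ij}(u,v)=\sqrt{w_i(u)/w_j(v)}\ \mathbf 1\{f_{ji}(u)=v\}$$

therefore have orthonormal columns, have one nonzero entry per row, and respect composition. For $v\in U_j$, the standard basis vectors satisfy $V_{ij}e_v=e_{\iota_{ij}v}$ and $V_{ij}^\top e_{\iota_{ij}v}=e_v$.

Start agent $j$ at the point mass on $e_{[j]}$, where $[j]$ is the class of the trivial walk. By induction on length, $T_\gamma e_{[j]}=e_{[\gamma]}$ for every walk $\gamma$ of length at most $T+1$ ending at $j$.

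Thus $V_{ij}^\top(\omega\chi(0))_i$ and $(\omega\chi(0))_j$ are the laws $\iota_{ji}m_i$ and $m_j$, placed on orthonormal vectors. Their squared Wasserstein distance is twice their total variation distance. ∎

**Lemma 11.** *Let $\gamma,\gamma'$ be homotopic walks ending at $j$. There are $C$ and $\ell$, depending only on $P,p,\gamma,\gamma'$, such that every CAN and normalized $\chi(0)$ satisfy*

$$\int|T_\gamma x-T_{\gamma'}x|^2\,d\chi_j(t)\le C\big(E(t)-E(t+\ell)\big).$$

*The right side sums over $t$ to at most $C\ell$. It tends to zero uniformly over CANs and normalized initial cochains.*

*Proof.* By the triangle inequality and monotonicity of $E$, it suffices to treat one move. Move (H1) does not change $T_\gamma$. Neither does deleting a backtrack $(i,k,i)$ with $k\le i$.

Suppose $i<k$. Let $\eta$ be the part of the walk after the backtrack, and put $y=T_\eta x$. The squared change is at most

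$$|y-V_{ik}V_{ik}^\top y|^2=|y|^2-|V_{ik}^\top y|^2\le|x|^2-|T_{(k,i)\eta}x|^2.$$

Up to a fixed positive factor, the integral of the last expression is one term of (4). This proves the inequality, and its sum over $t$ telescopes.

For uniform convergence, write $p=\lambda I+(1-\lambda)p'$ with $\lambda=\min_ip_{ii}\in(0,1)$ and $p'$ row-stochastic. Then $\chi(t)$ is the $\mathrm{Bin}(t,1-\lambda)$ mixture of the iterates under $p'$, all of which are normalized. Hence

$$E(t)-E(t+1)\le\beta_t:=\mathrm{TV}\big(\mathrm{Bin}(t,1-\lambda),\mathrm{Bin}(t+1,1-\lambda)\big)\to0.\qquad∎$$

Lemma 11 implies that every fixed plan satisfies

$$\limsup_{t\to\infty}\ \sup R(\omega\chi(t))\le4\Delta(\omega).\tag{8}$$

To see this, fix an edge $(i,j)$. Couple a walk from $\omega_i$ with a walk from $\omega_j$ prefixed by $(i,j)$, so that they are homotopic with probability at least $1-\Delta(\omega)$. If they are homotopic, transport the same sample along both and apply Lemma 11; only finitely many pairs occur. Otherwise use independent samples, at expected squared cost at most $4$.

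**Part (a).** Suppose $\Gamma$ is infinite. The cover is then infinite, connected and locally finite, so it has two vertices at distance $2t+1$. Their $t$-step laws have disjoint supports, which forces $\tau(t)\ge1/(2t+1)$. By Lemma 10, $\sum_tS(\chi(t))$ is unbounded.

Suppose $\Gamma$ is finite, so there are finitely many classes of walks. Choose a representative $\hat u$ for each class $u$, using trivial walks for trivial classes. For $x\in\mathbb R^{d_k}$, let

$$Q_k(x)=\sum\big|T_{ii'}T_{\hat u}x-T_{\widehat{\iota_{ii'}u}}x\big|^2.$$

The sum runs over all steps $(i,i')$ and all classes $u$ from $i'$ to $k$. Put $q_t=\sum_k\int Q_k\,d\chi_k(t)$. Lemma 11 gives $\sum_tq_t\le C(P,p)$. Since all maps are contractions, induction gives

$$|T_\gamma x-T_{\widehat{[\gamma]}}x|\le s\sqrt{Q_k(x)}$$

for every walk $\gamma$ of length $s$ ending at $k$.

For an edge $(i,j)$, run independent lifted chains on $\mathcal W_i$ from $[i]$ and $[(i,j)]$ until they meet, and run them together afterwards. The chain is finite, irreducible and aperiodic, so the meeting time $\zeta$ has an exponential tail.

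On $\{\zeta=s\le t\}$, we have two homotopic walks of lengths $s$ and $s+1$ ending at some $k$. Transport one sample of $\chi_k(t-s)$ along both. By (2), this coupling gives

$$W_2^2(\chi_i(t),V_{ij}\chi_j(t))\le4\Pr(\zeta>t)+\sum_{s\le t}\Pr(\zeta=s)(2s+1)^2q_{t-s}.$$

The sum over $t$ is at most $4\,\mathbb E\zeta+C(P,p)\,\mathbb E(2\zeta+1)^2$. Summing over edges proves (a).

**Part (b).** Lemma 10 gives $\sup S(\chi(t))\ge2\tau(t)$. Applying (8) to the $s$-step walk gives $\limsup_t\sup R(\chi(t))\le4\tau(s)$ for every $s$. Uniform convergence is therefore equivalent to $\tau(t)\to0$. We recall why this is the Liouville property.

A bounded harmonic function $f$ changes by at most $2\|f\|_\infty\tau(t)$ across an edge. If $\tau(t)\to0$, it is constant.

Otherwise there are adjacent $u,v$, a constant $c>0$ and sets $A_t$ such that $f_t=\tilde p^t\mathbf 1_{A_t}$ satisfies $f_t(u)-f_t(v)\ge c$ for all $t$. The binomial decomposition in Lemma 11 gives $\|\tilde pf_t-f_t\|_\infty\le\beta_t\to0$. A pointwise subsequential limit of $f_t$ is then bounded, harmonic and nonconstant.

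**Part (c).** By Lemma 10 and (8), the guarantee is equivalent to $\inf_\omega\Delta(\omega)=0$.

Reiter's condition states that $\Gamma$ is amenable if and only if the following holds: for every finite $F\subset\Gamma$ and $\varepsilon>0$, some finitely supported probability measure $m$ on $\Gamma$ has $\mathrm{TV}(gm,m)\le\varepsilon$ for all $g\in F$.

Fix a walk $\eta_i$ from each $i$ to $o$. Given such an $m$, choose a plan with class laws $m_i=\eta_im$. Then

$$\mathrm{TV}(m_i,\iota_{ij}m_j)=\mathrm{TV}\big(m,\,[\eta_i^{-1}(i,j)\eta_j]\,m\big).$$

Only finitely many group elements occur here, so amenability gives $\inf\Delta=0$.

Conversely, for any plan and any closed walk $\gamma$ at $o$ of length $s$, the triangle inequality gives $\mathrm{TV}([\gamma]m_o,m_o)\le s\Delta(\omega)$. The map $u\mapsto u\,\eta_{\mathrm{end}(u)}$ from $\mathcal W_o$ to $\Gamma$ commutes with left multiplication by $\Gamma$. If $\inf\Delta=0$, the images of the measures $m_o$ under this map verify Reiter's condition.

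**The logarithmic bound.** If the condition in (b) fails, then $\inf_t\tau(t)>0$. If the condition in (c) fails, then $\inf_\omega\Delta(\omega)>0$. In both cases, apply Lemma 10 with $T=\lfloor\log_Nd\rfloor-N-2$. All lower bounds above concern $S$ and all upper bounds concern $R$, so the theorem holds for both. ∎

### A.5 Proof of Corollary 5

No algorithm decides whether a finitely presented group $G$ is trivial (Rabin, 1958). From a presentation, construct a finite connected simplicial complex with at least one edge and with fundamental group $G*G*G$. Let $P$ be its face poset. The order complex of $P$ is the barycentric subdivision, so $\Gamma\cong G*G*G$.

If $G$ is trivial, the cover is finite and all three guarantees hold. Otherwise $\Gamma$ contains a free group of rank two, so it is infinite and nonamenable. Then (a) and (c) fail. So does (b), because the diffusion is a protocol. Deciding any one guarantee would therefore decide whether $G$ is trivial. ∎
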